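\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{Polynomial rates for learning almost every analytic manifold, and the responses on it, from networks with few edges}
\author{Claude}
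\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ networks from the common subspace independent edge model whose score matrices are sampled from an unknown manifold. Existing guarantees for response prediction need the estimation error of every network to vanish. When noise does not vanish, the classical rates for manifold learning are logarithmic. We show that almost every real-analytic embedded cube, of any dimension and positive codimension, can be learned at rate $N^{-1/4+o(1)}$ even if each network has a bounded expected number of edges. The error is measured across the manifold, and ``almost every'' means almost surely after an arbitrarily small random perturbation of the Taylor coefficients. We assume a sampling density bounded below, a delocalized subspace, a nonsingular mean score matrix, $n\ge\sqrt{\log N}$ nodes and edge density of order at least $\max(n^{-2},N^{-1/2})$. If the networks carry responses, any regression function in the same analytic class is recovered at the same rate at a random point of the manifold. For networks with a bounded expected number of edges, the exponent $1/4$ cannot be improved, and near an affine manifold no polynomial rate holds uniformly. The upper bounds also hold for points observed with Gaussian noise of fixed, known variance.
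\end{abstract}

\section{Introduction}

Populations of networks on a shared set of nodes often vary along only a few degrees of freedom. Acharyya, Arroyo, Clayton, Zlatic, Park and Priebe \cite{source} describe this situation with the common subspace independent edge (COSIE) model \cite{cosie}. Each network is summarized by a small score matrix, the score matrices lie on an unknown curve, and a few networks carry a response that is linear in arclength. They estimate the score matrices, learn the curve from unlabeled networks by isomap, and prove that the resulting prediction approaches the one based on the true arclengths. They point to manifolds of higher dimension and to nonparametric regression as further directions. Related guarantees cover single graphs \cite{semi,tp} and time series of graphs \cite{series}.

These arguments first make the error of every estimated point small, and then apply a method designed for points on the manifold. The networks must therefore grow. Yet the motivating data of \cite{source} are simulated circuits of the larval \textit{Drosophila} brain, where more networks can be generated but anatomy fixes their size. We ask whether the number of networks can make up for their quality.

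The literature on deconvolution suggests that the price is exponential. With Gaussian noise of fixed variance, a manifold of positive reach cannot be estimated uniformly faster than $1/\log N$ \cite{genovese}; see \cite{filn} for an algorithm in this regime. Nonparametric regression on covariates with Gaussian errors also has logarithmic rates \cite{fan}. For densities, even analyticity in a strip does not give a polynomial rate \cite{butucea}. Moment methods do well on finite-dimensional families, such as quadrics \cite{kukush}, polynomial regression functions \cite{hausman} and piecewise linear curves \cite{lo}.

We prove that the price is polynomial for almost every analytic manifold. The assumptions are given in Section~\ref{sec:model}, and they allow a bounded expected number of edges per network. Under them, the manifold is learned at rate $N^{-1/4+o(1)}$, apart from the position of its boundary (Theorem~\ref{th:manifold}). For curves, this yields the oracle prediction of \cite{source} when only the few labeled networks and the target have many edges (Corollary~\ref{cor:oracle}). If all networks are labeled, an analytic regression function is learned at the same rate at a random point, in any dimension (Theorem~\ref{th:response}). With a bounded expected number of edges, the exponent is optimal and some exceptional manifolds must be excluded (Theorem~\ref{th:lower}). In particular, a straight segment is much harder to tell from its neighbours than a typical curve is.

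The reason is that an $m$-dimensional analytic manifold is described to accuracy $\delta$ by about $(\log 1/\delta)^m$ coefficients. A polynomial in $m+1$ variables has that many coefficients already at degree $(\log 1/\delta)^{m/(m+1)}$. Some polynomial $F$ of this degree therefore nearly vanishes on the manifold, and at such a low degree the noise inflates the variance of an estimate of $\E F^2$ only by a factor $\delta^{-o(1)}$. If the gradient of $F$ is not small, then $\E F^2$ detects a displacement of size $\delta$.

Auxiliary polynomials of this kind are classical in Hermite--Pad\'e approximation and Diophantine geometry \cite{bp}. Algebraic supports are read from moment matrices in \cite{ppl}, and moments of a mixing law are estimated from short samples in \cite{rss,tkv}. The new step is the lower bound on the gradient. We obtain it from a determinant that is a nonzero integer polynomial in the Taylor coefficients of the manifold.

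Section~\ref{sec:def} gives definitions, Section~\ref{sec:model} the model and algorithms, and Section~\ref{sec:results} the results. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Important definitions and results}\label{sec:def}

\subsection{Preliminaries on COSIE random graphs}

\begin{definition}[\cite{cosie,source}]
Let $\V\in\R^{n\times d}$ have orthonormal columns, and let $\X=\sqrt n\,\V$ have rows $\x_i^T$. A COSIE graph with sparsity $\rho\in(0,1]$ and symmetric scaled score matrix $\Q\in\R^{d\times d}$ has probability matrix $\PP=\rho\X\Q\X^T$. Its adjacency matrix is symmetric and hollow, with independent entries $\A_{ij}\sim\mathrm{Bernoulli}(\PP_{ij})$ for $i<j$.
\end{definition}

We identify the symmetric $d\times d$ matrices isometrically with $\R^D$, where $D=d(d+1)/2$.

\subsection{Analytic manifolds and typical ones}

Fix $1\le m<D$ and $0<a<a^+<1$. Put $T=[-a,a]^m$ and $T^+=[-a^+,a^+]^m$. Let $H$ be the Hilbert space of real power series $h(z)=\sum_\alpha h_\alpha z^\alpha$ in $m$ variables with
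\[
\|h\|_H^2=\sum_\alpha(1+|\alpha|)^{m+1}h_\alpha^2<\infty .
\]
The Cauchy--Schwarz and Young inequalities give $\sum|h_\alpha|\le C\|h\|_H$ and $\|hh'\|_H\le C\|h\|_H\|h'\|_H$. Thus $H$ is an algebra of bounded holomorphic functions on the unit polydisc.

\begin{definition}
The class $\CC(\Lambda)$ consists of the pairs $(\psi,\mu)$ such that $\psi\in H^D$, $\|\psi\|_H\le\Lambda$, $\|\psi(z)-\psi(z')\|\ge\|z-z'\|/\Lambda$ on $T^+$, and $\mu$ is a probability measure on $T$ with density at least $1/\Lambda$.
\end{definition}

The density need not be smooth. Every real-analytic embedded cube has the form $\psi(T)$ for suitable $a,a^+,\Lambda$. To see this, map a thin ellipse around each parameter interval conformally onto the disc.

\begin{definition}
A \emph{random perturbation} of $\psi_0\in H^D$ of size $\kappa>0$ is obtained by adding $\kappa(1+|\alpha|)^{-m-1}\xi_{j,\alpha}$ to the coefficient of $z^\alpha$ in the $j$-th coordinate, where the $\xi_{j,\alpha}$ are independent and uniform on $[-1,1]$.
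\end{definition}

The added series has norm $O(\kappa)$ in $H^D$. We next define the property that such a perturbation will be shown to produce. Call $J$ \emph{admissible} if $J=r^{m+1}$ with $r\ge2$ a power of two, and put
\[
K_J=(m^2+m+1)\,r^m,\qquad L_J=\lceil J^{1-\theta}\rceil,\qquad \theta=(m+2)^{-2}.
\]
Then $K_J=o(L_J)$ and $L_J=o(J)$. Let $\mathcal R_J=\R[z]/(z_1^J,\dots,z_m^J)$, which has dimension $J^m$. For $f\in H^{m+1}$, define the linear map
\[
\Phi_f:\ F\longmapsto\big(F\circ f,\ (\partial_{m+1}F)\circ f\big)\in\mathcal R_J^2
\]
on polynomials $F$ in $m+1$ variables of degree at most $K_J$. Both spaces carry the Euclidean norm of the coefficients.

\begin{definition}
A map $\psi\in H^D$ is \emph{typical} if its coordinates are linearly independent and the following holds for each $j>m$ and all large admissible $J$. With $f=(\psi_1,\dots,\psi_m,\psi_j)$, fewer than $L_J^m/2$ of the $2J^m$ eigenvalues of $(\Phi_f\Phi_f^T)^{1/2}$ are below $e^{-L_J}$.
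\end{definition}

\section{Model and Methodology}\label{sec:model}

Let $z_1,\dots,z_N$ be independent with law $\mu$. Given them, we observe independent COSIE graphs $\A^{(1)},\dots,\A^{(N)}$ with common $\V$ and $\rho$ and with scaled score matrices $\Q^{(k)}=\psi(z_k)$. Limits are taken as $N\to\infty$. The quantities $n,\rho,\V$ may depend on $N$, and everything else is fixed. We take $d,\rho,m,a,a^+$ and $\Lambda$ as known.

\begin{assumption}\label{as:class}
The pair $(\psi,\mu)$ belongs to $\CC(\Lambda)$.
\end{assumption}

\begin{assumption}\label{as:subspace}
We have $\max_i\|\x_i\|\le\Lambda$, and the matrix $\bar\Q=\int\psi\,d\mu$ is nonsingular.
\end{assumption}

A balanced multilayer blockmodel with a nonsingular mean connectivity matrix satisfies Assumption~\ref{as:subspace}.

\begin{assumption}\label{as:size}
We have $n^2\ge\log N$ and $\rho\ge\max(n^{-2},N^{-1/2})$.
\end{assumption}

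This allows graphs on $\sqrt{\log N}$ nodes. It also allows $\rho=n^{-2}$, and hence $O(1)$ expected edges per graph, for any $n$ between $\sqrt{\log N}$ and $N^{1/4}$. The last assumption is used only when all the graphs are labeled.

\begin{assumption}\label{as:response}
The triples $(z_k,\A^{(k)},y_k)$ are independent and identically distributed. Given $z_k$, the response $y_k$ is independent of $\A^{(k)}$, and has variance at most $\Lambda$ and mean $g(z_k)$, where $g\in H$.
\end{assumption}

Score matrices are identified only up to rotation, so we estimate $\M=\V\psi(T)\V^T$. With $\M^+=\V\psi(T^+)\V^T$ and Frobenius distances, the loss of a set $\hat\M$ is
\[
\Loss(\hat\M)=\max\Big\{\sup_{\mathbf S\in\M}\dist(\mathbf S,\hat\M),\ \sup_{\mathbf S\in\hat\M}\dist(\mathbf S,\M^+)\Big\}.
\]
This is the Hausdorff distance, except that overshooting the boundary along the manifold is not charged.

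The first algorithm estimates moments of the score matrices. It splits each graph into independent pieces and multiplies estimates from different pieces. Put
\[
G=\lfloor\log N/(\log\log N)^2\rfloor,\qquad \varepsilon_N=G^G/\sqrt N=N^{-1/2+o(1)}.
\]

\begin{algorithm}[H]
\caption{ScoreMoments}\label{alg:moments}
\begin{algorithmic}[1]
\State Average the first third of the graphs to get $\bar\A$. Minimize the off-diagonal Frobenius norm of $\bar\A/\rho-\X'\Q'\X'^T$ over symmetric $\Q'$ and over $\X'$ with $\X'^T\X'=n\mathbf I$ and row norms at most $\Lambda$. Call the minimizing factor $\hat\X=\sqrt n\,\hat\V$.
\State Assign the pairs $i<j$ independently and uniformly to groups $E_1,\dots,E_G$. Define the linear maps
\[
Z_l(\A)=\arg\min_{\Q\in\R^D}\sum_{(i,j)\in E_l}(\A_{ij}/\rho-\hat\x_i^T\Q\hat\x_j)^2 .
\]
\State For $l<G$, let $\hat{\mathbf C}_l\in\R^{D\times D}$ be the average of $Z_lZ_G^T$ over the second third of the graphs. Put $\tilde Z_l=\hat{\mathbf C}_1\hat{\mathbf C}_l^{-1}Z_l$.
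\State For a monomial $u^\nu=u_{j_1}\cdots u_{j_b}$ with $b<G$, let $\hat\E[u^\nu]$ be the average of $\prod_{l\le b}(\tilde Z_l)_{j_l}$ over the last third. If responses are present, let $\hat\E[yu^\nu]$ be the average of $y\prod_{l\le b}(\tilde Z_l)_{j_l}$. Extend $\hat\E$ linearly.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{MomentManifold}\label{alg:manifold}
\begin{algorithmic}[1]
\State Call $(\psi',\mu')\in\CC(2\Lambda)$ a \emph{candidate} if $|\int(\psi')^\nu d\mu'-\hat\E[u^\nu]|\le\varepsilon_N$ for all $|\nu|<G$.
\State \Return the union $\hat\M$ of the sets $\hat\V\psi'(T)\hat\V^T$ over all candidates.
\end{algorithmic}
\end{algorithm}

The regression function is estimated by a ratio of polynomials. The next algorithm is a generalized eigenvalue problem of size $O((\log N)^D)$, and it does not use $m$, $a$ or $a^+$.

\begin{algorithm}[H]
\caption{MomentResponse}\label{alg:response}
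\begin{algorithmic}[1]
\State Put $K=\lfloor(G-1)/4\rfloor$. Over polynomials $p,q$ on $\R^D$ of degree at most $K$, maximize $\hat\E[q^2]$ subject to
\[
\|p\|^2+\|q\|^2+N\sum_{|\nu|\le3K}\big(\hat\E[(yq-p)u^\nu]\big)^2=1 .
\]
\State \Return the function $\hat g(\PP)=\hat p(Z_1(\PP))/\hat q(Z_1(\PP))$, where $(\hat p,\hat q)$ is a maximizer.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:results}

We first show that almost every analytic map is typical.

\begin{proposition}\label{pr:typical}
For every $\psi_0\in H^D$ and every $\kappa>0$, a random perturbation of $\psi_0$ of size $\kappa$ is typical with probability one.
\end{proposition}

In particular, typical maps are prevalent in the sense of \cite{hsy}. The exceptional set does not depend on $\mu$, $g$ or $\V$. A typical manifold has approximate equations of low degree whose gradients are not small.

\begin{proposition}\label{pr:aux}
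Let $\psi$ be typical, let $g\in H$, and put $c_0=\frac12\log(1/a^+)$. For all large admissible $J$ there are polynomials $F_{m+1},\dots,F_D,p,q$ on $\R^D$, of degree at most $K_J$ and norm at most $Ce^{L_J}$, and polynomials $h_{m+1},\dots,h_D,h$ in $z$, of norm one and degree less than $L_J$ in each variable, with the following properties.
\begin{enumerate}
\item[(a)] $F_j$ depends only on $u_1,\dots,u_m,u_j$. The function $F_j\circ\psi$, its gradient, and $(\partial_jF_j)\circ\psi-h_j$ are bounded by $e^{-c_0J}$ on $T^+$.
\item[(b)] The functions $q\circ\psi-h$ and $g\cdot(q\circ\psi)-p\circ\psi$ are bounded by $e^{-c_0J}$ on $T^+$.
\end{enumerate}
\end{proposition}

As a result, a moment of low order separates a typical manifold from every nearby competitor. The competitor need not be typical, and it may choose its own density.

\begin{proposition}\label{pr:sep}
Let $(\psi,\mu)\in\CC(\Lambda)$ with $\psi$ typical, and let $\gamma>0$. There are $\delta_0,C>0$ such that the following holds. Suppose that $(\psi',\mu')\in\CC(\Lambda)$, that $\psi'(T)$ is within Hausdorff distance $\delta_0$ of $\psi(T)$, and that
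\[
\delta=\sup_{z\in T}\dist(\psi'(z),\psi(T^+))>0 .
\]
Then, for some $\nu$ with $|\nu|\le C(\log1/\delta)^{m/(m+1)}$,
\[
\Big|\int(\psi')^\nu d\mu'-\int\psi^\nu d\mu\Big|\ge\delta^{2+\gamma}.
\]
\end{proposition}

Moments of this order can be estimated almost as well as if there were no noise. This gives the main theorem.

\begin{theorem}\label{th:manifold}
Suppose that Assumptions \ref{as:class}--\ref{as:size} hold and that $\psi$ is typical. For every $\gamma>0$, the output of Algorithm~\ref{alg:manifold} satisfies
\[
\mathbb P\big(\Loss(\hat\M)\le N^{-1/4+\gamma}\big)\to1 .
\]
\end{theorem}

We now return to the prediction problem of \cite{source}, so let $m=1$. In addition to the $N$ unlabeled graphs, we observe a fixed number of independent graphs $\A_0,\dots,\A_s$ with the same $\V$ and a known sparsity $\rho_0$. Their parameters $\zeta_0,\dots,\zeta_s$ are fixed interior points of $T$. Let $t_i$ be the arclength of $\psi$ from $-a$ to $\zeta_i$, and suppose that $t_1,\dots,t_s$ are not all equal. For $1\le i\le s$ we observe $y_i=\beta_0+\beta_1t_i+\epsilon_i$, with independent $N(0,\sigma^2)$ errors. Let $\hat y_0$ be the least squares prediction for $\A_0$ based on the true $t_i$.

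To imitate it, take any candidate $\hat\psi$ and find its nearest point to each $\hat\V^T\A_i\hat\V/(n\rho_0)$. Let $\tilde y_0$ be the least squares prediction based on the arclengths of these points along $\hat\psi$.

\begin{corollary}\label{cor:oracle}
In this setting, under the hypotheses of Theorem~\ref{th:manifold} and with $n^2\rho_0\to\infty$, for every $\gamma>0$,
\[
|\tilde y_0-\hat y_0|=O_P\big((n^2\rho_0)^{-1/2}+N^{-1/4+\gamma}\big).
\]
\end{corollary}

The first term is the noise level of the labeled graphs themselves. For any $c>0$, it is reached with $N=n^{4+c}$ unlabeled graphs that have $O(1)$ expected edges each. The next theorem allows any dimension and a nonlinear response, and needs no graph with many edges for training.

\begin{theorem}\label{th:response}
Suppose that Assumptions \ref{as:class}--\ref{as:response} hold and that $\psi$ is typical. Let $z_0\sim\mu$ be independent of the data, and put $\PP^{(0)}=\rho\X\psi(z_0)\X^T$. For every $\gamma>0$, the output of Algorithm~\ref{alg:response} satisfies
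\[
\mathbb P\big(|\hat g(\PP^{(0)})-g(z_0)|\le N^{-1/4+\gamma}\big)\to1 .
\]
\end{theorem}

The graphs enter these proofs only through the estimated moments. The results therefore extend to the noise model of \cite{genovese,fan}.

\begin{corollary}\label{cor:gauss}
Let $D>m$ be arbitrary, let Assumption~\ref{as:class} hold, and let $\psi$ be typical. Suppose that we observe $\psi(z_k)$ plus independent $N(0,\tau^2\mathbf I_D)$ noise in place of $\A^{(k)}$, with $\tau$ fixed and known. Then the conclusion of Theorem~\ref{th:manifold} holds for $\psi(T)\subset\R^D$. Under Assumption~\ref{as:response}, the conclusion of Theorem~\ref{th:response} holds at the point $\psi(z_0)$.
\end{corollary}

The last theorem gives two converses. It applies to all estimators, including those that know $\V$, $\mu$ and $\sigma$. By the \emph{error} we mean either $\Loss(\hat\M)$ or $|\hat g(\PP^{(0)})-g(z_0)|$. The statements hold for each of the two.

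\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:size} hold with $n^2\rho\le\Lambda$ and $\max_i\|\x_i\|\le\Lambda$. Let the response errors be $N(0,\sigma^2)$ with $\sigma>0$. Let $(\psi_0,\mu)\in\CC(\Lambda)$ satisfy $\x_i^T\psi_0(z)\x_j\ge1/\Lambda$ for all $i,j$ and $z\in T$.
\begin{enumerate}
\item[(a)] Suppose that $\mu$ has a bounded density. Let $(\psi,g)$ be a random perturbation of $(\psi_0,g_0)\in H^{D+1}$ of sufficiently small size. For every $\gamma>0$ there is $c>0$ such that, for infinitely many $N$, every estimator has error at least $N^{-1/4-\gamma}$ with probability at least $c$. The probability includes the perturbation.
\item[(b)] Suppose that $\psi_0$ is affine and that $\mu$ is the product of arcsine laws on $T$. There are $c,C>0$ such that, for every neighbourhood of $(\psi_0,0)$ in $H^{D+1}$ and all large $N$, every estimator has error at least $N^{-C/\log\log N}$ with probability at least $c$ at some $(\psi,g)$ in the neighbourhood.
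\end{enumerate}
\end{theorem}

By Proposition~\ref{pr:typical} and part (a), $1/4$ is the best exponent that can hold almost surely under the perturbation. Part (b) shows that analyticity alone gives no polynomial rate that is uniform over the class.

\section{Discussion}\label{sec:discussion}

For almost every analytic manifold, and under the assumptions above, polynomially many networks with a few edges each can replace accurately measured auxiliary networks. No individual auxiliary score matrix has to be estimated consistently.

The results have several limits. They complement those of \cite{source} and do not contain them, since that paper needs neither analyticity nor typicality. The convergence is for a fixed manifold, and the proofs need a very large $N$ before the $N^{o(1)}$ factors are negligible. We make no claim about performance on data of the size analyzed in \cite{source}. We also make no claim about the running time of Algorithm~\ref{alg:manifold} or of the first step of Algorithm~\ref{alg:moments}. The lower bounds concern the manifold and the regression function, and leave open whether the exponent in Corollary~\ref{cor:oracle} can be improved.

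Two further questions are whether typicality can be verified for a natural explicit curve, and whether polynomial rates persist in classes between the analytic and the infinitely differentiable functions.

\section{Appendix}

\subsection{Notations}

For a polynomial, $\|\cdot\|$ is the Euclidean norm of its coefficients. The constants $c,C>0$ may change from line to line. They may depend on the fixed objects of the model, but not on $N$, $J$, $\delta$ or the competitor $(\psi',\mu')$. Inside the proofs, $z_i$ denotes the $i$-th coordinate of $z$.

We use three elementary facts. If $\deg F\le K$ and $K\ge1$, then $\|F\circ\psi\|_H\le C^K\|F\|$. If $h\in H$ vanishes in $\mathcal R_J$, then $h$ and its gradient are at most $CJ(a^+)^J\|h\|_H$ on $T^+$. A polynomial $h$ in $z$ of degree at most $K$ satisfies $\|h\|_H\le C^K\|h\|_{L^2(T)}$, as one sees by expanding it in Legendre polynomials.

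\subsection{Proofs}

\begin{lemma}\label{lm:moments}
Let Assumptions \ref{as:class}--\ref{as:size} hold, and let the coordinates of $\psi$ be linearly independent. Define the linear map $\B$ of $\R^D$ by $\B\Q=Z_1(\rho\X\Q\X^T)$. With probability tending to one, there is an orthogonal $\W$ such that
\[
\|\hat\V-\V\W\|_F+\sup_{\|\Q\|\le1}\|\B\Q-\W^T\Q\W\|\le GN^{-1/4},
\]
and $|\hat\E[u^\nu]-\int(\B\psi)^\nu d\mu|\le\varepsilon_N$ for all $|\nu|<G$. Under Assumption~\ref{as:response}, the same bound holds for $|\hat\E[yu^\nu]-\int g\,(\B\psi)^\nu d\mu|$.
\end{lemma}

\begin{proof}
Let $\boldsymbol\Delta$ be the matrix fitted in Step 1 minus $\X\bar\Q\X^T$. Each off-diagonal entry of $\bar\A/\rho$ is unbiased for that of $\X\bar\Q\X^T$ and has variance at most $C/(N\rho)$. By optimality of the fit, the off-diagonal part of $\boldsymbol\Delta$ has norm $O_P(n/\sqrt{N\rho})$.

Put $\boldsymbol\Pi=\V\V^T$ and $\hat{\boldsymbol\Pi}=\hat\V\hat\V^T$. Then
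\[
\boldsymbol\Delta=\boldsymbol\Pi\boldsymbol\Delta+(\mathbf I-\boldsymbol\Pi)\boldsymbol\Delta\hat{\boldsymbol\Pi}.
\]
The rows of both projections have norm at most $\Lambda/\sqrt n$, so the diagonal of $\boldsymbol\Delta$ has norm at most $2\Lambda\|\boldsymbol\Delta\|_F/\sqrt n$. Since $n\to\infty$, we get $\|\boldsymbol\Delta\|_F=O_P(n/\sqrt{N\rho})$. Now $(\mathbf I-\hat{\boldsymbol\Pi})\boldsymbol\Delta=-n(\mathbf I-\hat{\boldsymbol\Pi})\V\bar\Q\V^T$, and $\bar\Q$ is nonsingular. Hence, for some orthogonal $\W$,
\[
\|\hat\V-\V\W\|_F=O_P((N\rho)^{-1/2})=O_P(N^{-1/4}).
\]

We have $\sum_{i<j}(\hat\x_i^T\Q\hat\x_j)^2=(n^2/2+O(n))\|\Q\|^2$. Apply Bernstein's inequality to the entries of the $D\times D$ Gram matrices in Step 2. With probability $1-CGe^{-cn^2/G}\to1$, all their eigenvalues are at least $n^2/(4G)$. Condition on Steps 1 and 2, and define $\B_l\Q=Z_l(\rho\X\Q\X^T)$. Since $Z_l$ maps $\rho\hat\X\W^T\Q\W\hat\X^T$ to $\W^T\Q\W$,
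\[
\|\B_l\Q-\W^T\Q\W\|\le C\sqrt G\,\|\hat\V-\V\W\|_F\|\Q\| .
\]
This proves the first claim.

Given the score matrix $\Q$ of a graph, its statistics $Z_l$ are independent. They have means $\B_l\Q$ and second moments at most $C+CG/(n^2\rho)\le CG$. Thus $\E\hat{\mathbf C}_l=\B_l\boldsymbol\Sigma\B_G^T$, where $\boldsymbol\Sigma=\int\psi\psi^Td\mu\in\R^{D\times D}$ is nonsingular by linear independence. Also $\sum_l\E\|\hat{\mathbf C}_l-\E\hat{\mathbf C}_l\|_F^2\le CG^3/N$. With probability tending to one, the conditional mean of every $\tilde Z_l$ is therefore $\B\Q+O(G^2/\sqrt N)$, and its second moment is at most $CG$.

Each average in Step 4 then has bias at most $C^G/\sqrt N$ and variance at most $(CG)^G/N$. There are at most $2G^D$ such averages, so Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lm:remez}
\begin{enumerate}
\item[(a)] Let $h$ be holomorphic on the unit polydisc with $|h|\le e^t$, and suppose that $|h(z^*)|\ge e^{-t}$ for some $z^*\in T^+$. For $v>0$, the set $\{z\in T^+:|h(z)|\le e^{-v}\}$ has volume at most $Ct/v$.
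\item[(b)] Fix $\gamma\in(0,1)$, a complex neighbourhood of $T$, and a bound on that neighbourhood. Let $w$ be a vector-valued holomorphic function obeying the bound, and put $\delta=\sup_T\|w\|$. If $\delta$ is small enough, then $\|\nabla w\|\le\delta^{1-\gamma}$ on $T$, and $\|w\|\ge\delta^{1+\gamma}$ on a subset of $T$ of volume at least $c(\gamma)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nonnegative superharmonic function $U$ on the unit disc satisfies $\int_{-a^+}^{a^+}U\le CU(x)$ for each $x\in[-a^+,a^+]$. By the Riesz representation, it suffices to check this in two cases. For positive harmonic functions it is Harnack's inequality. For the Green function with pole $\zeta$, the integral is at most $C(1-|\zeta|)$ and the value at $x$ is at least $c(1-|\zeta|)$. Apply this bound to $t-\log|h|$, one variable at a time. We get $\int_{T^+}(t-\log|h|)\le Ct$, and Markov's inequality gives the claim.

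(b) On $T$, the function $w$ is within $\delta^2$ in $C^1$ norm of a polynomial map $\tilde w$ of degree $k\le C\log(1/\delta)$. The Markov brothers' inequality gives $\|\nabla\tilde w\|\le Ck^2\delta$, which proves the first claim.

The Remez inequality of \cite{bg} says that if $E\subset T$ omits a fraction $\lambda$ of the volume, then
\[
\sup_T\|\tilde w\|\le\mathsf T_k\Big(\frac{1+\lambda^{1/m}}{1-\lambda^{1/m}}\Big)\sup_E\|\tilde w\|,
\]
where $\mathsf T_k$ is the Chebyshev polynomial. For $\lambda\le1/2$ the factor is at most $\exp(Ck\lambda^{1/(2m)})$. Take $E=\{\|w\|<\delta^{1+\gamma}\}$. Then either $\lambda>1/2$ or $\delta/2\le2\delta^{1+\gamma-C\lambda^{1/(2m)}}$. In both cases $\lambda\ge c(\gamma)$ for small $\delta$.
\end{proof}

\begin{lemma}\label{lm:onto}
For $J=r^{m+1}$ and $f^*=(z_1,\dots,z_m,\sum_{i=1}^mz_i^{r^i})$, the map $\Phi_{f^*}$ is onto $\mathcal R_J^2$.
\end{lemma}

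\begin{proof}
For $1\le i\le m+1$, put $Y_i=u_{m+1}-\sum_{l<i}u_l^{r^l}$. This polynomial has degree $r^{i-1}$, and $Y_i\circ f^*=\sum_{l\ge i}z_l^{r^l}$. Thus $Y_{m+1}\circ f^*=0$ and $z_i^{r^i}=(Y_i-Y_{i+1})\circ f^*$.

Every monomial in $z$ is therefore the product of a monomial $\prod_iz_i^{b_i}$, with $b_i<r^i$, and a polynomial in $Y_1\circ f^*,\dots,Y_m\circ f^*$. In $\mathcal R_J$, the power $(Y_i\circ f^*)^{mr^{m+1-i}}$ vanishes, because each of its terms contains some $z_l^{r^l}$ with $l\ge i$ at least $r^{m+1-i}$ times. After discarding such powers, we find that every element of $\mathcal R_J$ equals $F\circ f^*$ for some $F$ of degree at most $(m+m^2)r^m$.

Given $(h,h')\in\mathcal R_J^2$, choose $F$ and $F'$ of this degree with $F\circ f^*=h$ and $F'\circ f^*=h'-(\partial_{m+1}F)\circ f^*$. Then $F+Y_{m+1}F'$ has degree at most $K_J$, and $\Phi_{f^*}$ maps it to $(h,h')$.
\end{proof}

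\begin{proof}[\textbf{Proof of Proposition \ref{pr:typical}}]
Any $D$ Taylor coefficient vectors of $\psi$ have a joint density, so the coordinates of $\psi$ are almost surely linearly independent. Fix $j>m$, put $f=(\psi_1,\dots,\psi_m,\psi_j)$, and write $K=K_J$ and $L=L_J$.

In the monomial bases, the entries of $\Phi_f$ are integer polynomials of degree at most $K$ in the coefficients of $f$ in $\mathcal R_J$. By Lemma~\ref{lm:onto}, some minor $\Delta$ of order $2J^m$ is a nonzero integer polynomial. Its total degree is at most $2J^mK$. Its variables are independent and bounded, with densities at most $M=CJ^{m+1}$.

A real random variable $\xi$ with density at most $M$ satisfies $\E\log|\xi-\zeta|\ge-\log(2eM)$ for every complex $\zeta$. Factor $\Delta$ as a polynomial in its first variable and integrate that variable out. Repeat with the leading coefficient, which is a polynomial in the remaining variables. The process ends at a nonzero integer, and the degrees used sum to at most $2J^mK$. Hence
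\[
\E\log|\Delta|\ge-CJ^mK\log J .
\]
On the other hand, $\|\Phi_f\|\le C^K$ surely, so $\log|\Delta|\le CJ^mK$. Markov's inequality gives
\[
\mathbb P\big(\log|\Delta|<-J^mK\log^3J\big)\le C/\log^2J .
\]
This is summable over admissible $J$. Almost surely, then, $\log|\Delta|\ge-J^mK\log^3J$ for all large admissible $J$.

By the Cauchy--Binet formula, the product of the $2J^m$ singular values of $\Phi_f$ is at least $|\Delta|$. If $b$ of them are below $e^{-L}$, then $-bL+CJ^mK\ge-J^mK\log^3J$. Therefore
\[
b\le CJ^{m-\frac1{m+1}+\theta}\log^3J=o(J^{m-m\theta})=o(L^m),
\]
where we used $(m+1)\theta<1/(m+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:aux}}]
Write $L=L_J$ and fix $j>m$. By typicality, there is a subspace $\mathcal G_j\subset\mathcal R_J^2$ of codimension less than $L^m/2$ on which $\Phi_f$ has a right inverse of norm at most $e^L$. The polynomials of degree less than $L$ in each variable form a subspace of $\mathcal R_J$ of dimension $L^m$. It therefore contains a unit vector $h_j$ with $(0,h_j)\in\mathcal G_j$. Let $F_j$ be the preimage of $(0,h_j)$, written in the variables $u_1,\dots,u_m,u_j$.

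Requiring both $(h,0)$ and $(gh,0)$ to lie in $\mathcal G_{m+1}$ imposes fewer than $L^m$ linear conditions on $h$. Choose a unit solution in the same space, and let $q$ and $p$ be the two preimages. The norm of $gh$ in $\mathcal R_J$ is at most $\sum|g_\alpha|$, so $\|p\|\le Ce^L$.

The series $F_j\circ\psi$, $(\partial_jF_j)\circ\psi-h_j$, $q\circ\psi-h$ and $g\cdot(q\circ\psi)-p\circ\psi$ all vanish in $\mathcal R_J$. Their $H$-norms are at most $e^{2L}$ for large $J$. On $T^+$, they and their gradients are thus at most $CJ(a^+)^Je^{2L}\le e^{-c_0J}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:sep}}]
It suffices to prove the claim with exponent $2+5\gamma$, for $\gamma<1/4$.

\emph{The displacement.} The map $\psi$ is an analytic embedding of $T^+$, and $T$ lies in the interior of $T^+$. Near $\psi(T)$, the parameter of the nearest point of $\psi(T^+)$ is therefore a real-analytic function. It extends holomorphically to a complex neighbourhood of $\psi(T)$. For $z\in T$, let $\pi(z)$ be its value at $\psi'(z)$, and put
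\[
w(z)=\psi'(z)-\psi(\pi(z)).
\]
The vector $w(z)$ is normal to the manifold at $\psi(\pi(z))$, and $\sup_T\|w\|=\delta$. If $\delta_0$ is small, then $w$ is holomorphic and bounded on a complex neighbourhood of $T$, uniformly in $\psi'$.

By Lemma~\ref{lm:remez}(b), $\|\nabla w\|\le\delta^{1-\gamma}$. Since $\psi\circ\pi=\psi'-w$, it follows that
\begin{equation}\label{eq:bilip}
\|\pi(z)-\pi(z')\|\ge c\|z-z'\|\qquad(z,z'\in T).
\end{equation}

\emph{A set on which the displacement is visible.} Let $J$ be the least admissible number with $e^{-c_0J}\le\delta^2$. Then $J\asymp\log(1/\delta)$ and $L_J=o(\log(1/\delta))$. Take $F=(F_{m+1},\dots,F_D)$ and the $h_j$ from Proposition~\ref{pr:aux}.

Lemma~\ref{lm:remez}(a) applies to each $h_j$ with $t=CL_J$. It shows that the volume of $\{|h_j|<\delta^\gamma\}\cap T^+$ tends to zero with $\delta$. By \eqref{eq:bilip}, so does the volume of its preimage under $\pi$. Together with Lemma~\ref{lm:remez}(b), this gives a set $E\subset T$ of volume at least $c$ on which
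\[
\|w\|\ge\delta^{1+\gamma}\qquad\text{and}\qquad\min_j|h_j\circ\pi|\ge\delta^\gamma .
\]

\emph{The separating moment.} Fix $z\in E$, and consider the $(D-m)\times D$ Jacobian of $F$ at $\psi(\pi(z))$. Its last $D-m$ columns form a diagonal matrix with entries $h_j(\pi(z))+O(\delta^2)$. Its least singular value is thus at least $\delta^\gamma-\delta^2$. Its restriction to the tangent space has norm $O(\delta^2)$, because $\nabla(F\circ\psi)=O(\delta^2)$. Its restriction to the normal space, which has dimension $D-m$, therefore has least singular value at least $\delta^\gamma/2$.

The second derivatives of $F$ on bounded sets are at most $e^{2L_J}=\delta^{-o(1)}$. Taylor's formula gives
\[
\|F(\psi'(z))\|\ge\tfrac12\delta^{1+2\gamma}-\delta^{2-o(1)}\ge\tfrac14\delta^{1+2\gamma}.
\]
The density of $\mu'$ is at least $1/\Lambda$, so
\[
\int\|F\circ\psi'\|^2d\mu'-\int\|F\circ\psi\|^2d\mu\ge c\delta^{2+4\gamma}-C\delta^4 .
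\]
The polynomial $\sum_jF_j^2$ has degree at most $2K_J\le C(\log1/\delta)^{m/(m+1)}$, and the absolute values of its coefficients sum to at most $\delta^{-o(1)}$. The integrals of one of its monomials therefore differ by at least $\delta^{2+5\gamma}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:manifold}}]
Work on the event of Lemma~\ref{lm:moments}, and let $\gamma<1/4$. The map $\B$ is within $o(1)$ of an isometry, so $(\B\psi,\mu)$ is a candidate.

Let $(\hat\psi,\mu')$ be any candidate, and put $\psi'=\B^{-1}\hat\psi$. Then $(\psi',\mu')\in\CC(4\Lambda)$. Its moments of order less than $G$ are within $C^G\varepsilon_N=N^{-1/2+o(1)}$ of those of $(\psi,\mu)$. The supports are uniformly bounded and $G\to\infty$, so the image of $\mu'$ under $\psi'$ converges weakly to the image of $\mu$ under $\psi$, uniformly over candidates. Both measures give mass at least $c\eta^m$ to each ball of small radius $\eta$ centred in their support. Hence $\psi'(T)\to\psi(T)$ in Hausdorff distance, again uniformly.

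Apply Proposition~\ref{pr:sep} with $4\Lambda$ in place of $\Lambda$. If $\delta\ge N^{-1/4+\gamma}$, then some moment of order at most $C(\log N)^{m/(m+1)}<G$ differs by at least $\delta^{2+\gamma}\ge N^{-1/2+\gamma}$. This is impossible for large $N$. So every candidate has $\delta<N^{-1/4+\gamma}$.

Finally, Lemma~\ref{lm:moments} gives $\|\hat\V(\B\Q)\hat\V^T-\V\Q\V^T\|_F\le CGN^{-1/4}$ for bounded $\Q$. Thus $\Loss(\hat\M)\le N^{-1/4+\gamma}+CGN^{-1/4}$. Since $\gamma$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:oracle}}]
Let $\gamma<1/4$ and put $\eta=(n^2\rho_0)^{-1/2}+N^{-1/4+\gamma}$. Define $\pi$ and $w$ as above for $\psi'=\B^{-1}\hat\psi$. The previous proof and Lemma~\ref{lm:remez}(b), used with smaller values of $\gamma$, show that $w$ and its derivative are $O(\eta)$.

By \eqref{eq:bilip}, $\pi$ is monotone. By Hausdorff convergence, its range eventually contains every $\zeta_i$. The speeds of $\hat\psi$, $\psi'$ and $\psi\circ\pi$ differ by $O(\eta)$. So the arclengths along $\hat\psi$ of the parameters $\pi^{-1}(\zeta_i)$ equal $t_i+O(\eta)$, up to a common shift and sign.

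The entries of $\hat\V^T\A_i\hat\V$ have conditional variance $O(\rho_0)$, and the missing diagonal changes their means by $O(\rho_0)$. Hence
\[
\hat\V^T\A_i\hat\V/(n\rho_0)=\B\psi(\zeta_i)+O_P(\eta)=\hat\psi(\pi^{-1}(\zeta_i))+O_P(\eta).
\]
Since $\hat\psi$ is bi-Lipschitz, the nearest point has parameter $\pi^{-1}(\zeta_i)+O_P(\eta)$. The least squares prediction is unchanged by a common shift or sign change of the regressors. It is linear in the responses, and smooth in the regressors near $(t_0,\dots,t_s)$. The claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:response}}]
Let $\gamma<1/4$ and work on the event of Lemma~\ref{lm:moments}. Inside integrals, polynomials on $\R^D$ are evaluated at $\B\psi(z)$.

Apply Proposition~\ref{pr:aux}(b) with the least admissible $J$ such that $e^{-c_0J}\le1/N$, and compose the two polynomials with $\B^{-1}$. This gives $p_*,q_*$ of degree at most $K_J\le K$ and norm at most $N^{o(1)}$, with
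\[
|gq_*-p_*|\le1/N\ \text{ on }T,\qquad\int q_*^2\,d\mu\ge N^{-o(1)} .
\]
By Lemma~\ref{lm:moments}, the left side of the constraint in Algorithm~\ref{alg:response} is at most $N^{o(1)}$ at $(p_*,q_*)$, and $\hat\E[q_*^2]\ge N^{-o(1)}$. Rescaling this pair shows that the maximum is at least $N^{-o(1)}$. The maximizer has $\|\hat p\|,\|\hat q\|\le1$. Using Lemma~\ref{lm:moments} again, we obtain
\[
\int\hat q^2d\mu\ge N^{-o(1)},\qquad\Big|\int(g\hat q-\hat p)u^\nu d\mu\Big|\le N^{-1/2+o(1)}\quad(|\nu|\le3K).
\]

Put $U=p_*\hat q-\hat pq_*$. The polynomial $q_*U$ has degree at most $3K$ and norm at most $N^{o(1)}$. Therefore
\[
\int U^2d\mu=\int(g\hat q-\hat p)\,q_*U\,d\mu-\int(gq_*-p_*)\,\hat qU\,d\mu\le N^{-1/2+o(1)} .
\]
Now evaluate at $Z_1(\PP^{(0)})=\B\psi(z_0)$. By Markov's inequality, $|U|\le N^{-1/4+\gamma/2}$ there with probability tending to one.

Lemma~\ref{lm:remez}(a) applies to $\hat q\circ\B\psi$ and $q_*\circ\B\psi$ with $t=o(\log N)$. The measure $\mu$ is fixed and absolutely continuous. So both functions are at least $N^{-\gamma/5}$ in absolute value at $z_0$, with probability tending to one. The identity
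\[
g-\frac{\hat p}{\hat q}=\frac{gq_*-p_*}{q_*}+\frac{U}{\hat qq_*}
\]
completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:gauss}}]
Let $Z$ be an observation, and let $\mathrm{He}_k$ be the monic Hermite polynomials. Given the latent point $z$, the product $\prod_j\tau^{\nu_j}\mathrm{He}_{\nu_j}(Z_j/\tau)$ has mean $\psi(z)^\nu$. For $|\nu|<G$, its second moment is at most $(CG)^G$. Averages of these products, with or without the factor $y$, satisfy the moment bounds of Lemma~\ref{lm:moments} with $\B=\mathbf I$. The proofs of Theorems \ref{th:manifold} and \ref{th:response} then apply, with the conjugation by $\hat\V$ and the map $Z_1$ omitted.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
Take as reference law an Erd\H os--R\'enyi graph of density $\rho$ and an independent $N(0,\sigma^2)$ response. Given score matrix $\Q$ and mean response $b$, the likelihood of $(\A,y)$ is
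\[
\ell(\Q,b)=e^{(yb-b^2/2)/\sigma^2}\prod_{i<j:\,\A_{ij}=1}\x_i^T\Q\x_j\prod_{i<j:\,\A_{ij}=0}\frac{1-\rho\,\x_i^T\Q\x_j}{1-\rho}.
\]
One observation has density $\int\ell\circ\Psi\,d\mu$, where $\Psi=(\psi,g)$.

Let $|\A|$ be the number of edges, and put $\Gamma=C^{1+|\A|+|y|}$. For $\Psi$ near $(\psi_0,g_0)$ and a unit vector $v\in\R^{D+1}$, we have
\begin{equation}\label{eq:lik}
\inf_T\ell\circ\Psi\ge\Gamma^{-1},\qquad\|(\partial_v\ell)\circ\Psi\|_H\le\Gamma,\qquad\sup_T|(\partial_v^2\ell)\circ\Psi|\le\Gamma .
\end{equation}
For the middle bound, use the multiplier norm on $H$, which is equivalent to $\|\cdot\|_H$ and submultiplicative. Each non-edge factor has norm $1+O(\rho)$ and derivative $O(\rho)$, and $n^2\rho\le\Lambda$. The other two bounds follow in the same way. Under the reference law, $\E R^{|\A|}\le e^{\Lambda R}$ for $R\ge1$, so every fixed power of $\Gamma$ has bounded expectation.

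\emph{(a) The direction of perturbation.} Let $\delta_1\ge\delta_2\ge\cdots$ be the singular values of the inclusion $H\to L^2(\mu)$. Let $e_i\in H$ be the corresponding singular functions, normalized in $L^2(\mu)$. Truncation of Taylor series and the last fact in the Notations give $\log(1/\delta_i)\asymp i^{1/m}$ for large $i$.

Choose $\eta>0$ with $(1+\eta)^{1/m}<1+\gamma$. For infinitely many $j$ we have $\delta_{\lceil(1+\eta)j\rceil}\ge\delta_j^{1+\gamma}$, since otherwise $\log(1/\delta_i)$ would grow faster than $i^{1/m}$. Fix a large such $j$. Put $\delta=\delta_j$ and $I=\{j,\dots,\lceil(1+\eta)j\rceil\}$.

Every $e$ in the span of $(e_i)_{i\in I}$ with unit $L^2(\mu)$ norm satisfies
\[
\|e\|_H\le\delta^{-1-\gamma},\qquad\Big|\int eh\,d\mu\Big|\le\delta\|h\|_H\quad(h\in H).
\]
In particular, $e$ is within $\delta^2$ on $T$ of its Taylor truncation at degree $O(j^{1/m})$. Bernstein's bound for Legendre polynomials says that the squares of the orthonormal product Legendre polynomials on $T$ are at most $C\omega$, where $\omega(z)=\prod_l(a^2-z_l^2)^{-1/2}$. Hence $e(z)^2\le Cj\omega(z)$. Maximizing over $e$ gives
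\[
|I|^{-1}\sum_{i\in I}e_i^2\le C\omega/\eta .
\]
The left side has $\mu$-integral one, and $\omega$ is $\mu$-integrable. So the left side is at least $1/2$ on a set of measure at least $c$. By the Paley--Zygmund inequality, for some choice of signs the function $e=|I|^{-1/2}\sum_{i\in I}\pm e_i$ has $|e|\ge1/2$ on a set $E$ with $\mu(E)\ge c$.

Let $\varphi$ be $\delta^{1+2\gamma}$ times the truncation of this $e$. It is a polynomial of degree $O(\log1/\delta)$, and
\[
\|\varphi\|_H\le\delta^\gamma,\quad\int\varphi^2d\mu\le C\delta^2,\quad\Big|\int\varphi h\,d\mu\Big|\le C\delta^2\|h\|_H,\quad|\varphi|\ge\tfrac13\delta^{1+2\gamma}\text{ on }E .
\]

\emph{The two-point comparison.} By Taylor's formula and \eqref{eq:lik}, the densities of one observation under $\Psi$ and $\Psi+\varphi v$ differ by at most $C\Gamma\delta^2$. Their $\chi^2$ divergence is thus at most $C\delta^4$. For $N=\lfloor c\delta^{-4}\rfloor$ with $c$ small, the laws of the two samples are within total variation $1/2$.

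For the response error, let $v$ be the response axis. Then $\PP^{(0)}$ is the same under both parameters, and the values of $g(z_0)$ differ by at least $\delta^{1+2\gamma}/3$ when $z_0\in E$.

For the manifold error, fix $z^*\in E$ and let $v\in\R^D$ be a unit normal to $\psi_0$ at $z^*$. If the size of the random perturbation is small, then $\psi(z^*)+\varphi(z^*)v$ is at distance at least $|\varphi(z^*)|/2$ from $\psi(T^+)$. No set then has loss below $|\varphi(z^*)|/4$ under both parameters.

Since $\delta^{1+2\gamma}\asymp N^{-1/4-\gamma/2}$, in both cases the probabilities of an error of at least $N^{-1/4-\gamma}$ under $\Psi$ and under $\Psi+\varphi v$ sum to at least $c$.

It remains to average over the random $\Psi$. The shift $\varphi v$ is deterministic. It moves $O(\log^m(1/\delta))$ coefficients by at most $\delta^\gamma$ each, and each of these coefficients is uniform on an interval of length at least $c(\log1/\delta)^{-m-1}$. So the laws of $\Psi$ and $\Psi+\varphi v$ are within total variation $o(1)$. This proves (a).

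\emph{(b)} Let $v$ be the response axis, or a unit vector in $\R^D$ normal to the affine manifold. Choose $C_0\ge1$ with $\|\mathsf T_M(z_1/a)\|_H\le C_0^M$ for all $M\ge1$. Put $\kappa_M=(2C_0)^{-M}$ and
\[
\Psi_\pm=(\psi_0,0)\pm\kappa_M\mathsf T_M(z_1/a)\,v .
\]
Both parameters tend to $(\psi_0,0)$ as $M\to\infty$.

Write $z_1=a\cos\vartheta$ with $\vartheta$ uniform. A function of $\mathsf T_M(z_1/a)=\cos M\vartheta$ has only frequencies divisible by $M$, so it is uncorrelated with $z_1^k$ for $k<M$. Also $\cos M\vartheta$ has a symmetric law. Consequently, for bounded $\chi$ and $k<M$, the expectation of $z_1^k\chi(\pm\cos M\vartheta)$ does not depend on the sign.

Fix $z_2,\dots,z_m$ and a real $x$ with $|x|\le1$. Expand $\ell((\psi_0(z),0)+xv)$ in powers of $z_1$. On the complex disc $|z_1|\le R$, with $R\ge2$, this function is at most $\Gamma R^{|\A|}e^{CR}$. The terms of degree at least $M$ therefore contribute at most $2R^{-M}\Gamma R^{|\A|}e^{CR}$ on $T$. By the preceding paragraph, the other terms contribute equally to the densities under $\Psi_+$ and $\Psi_-$.

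By \eqref{eq:lik}, the $\chi^2$ divergence for one observation is at most $R^{-2M}e^{CR^2}$. With $R=\sqrt M$, this is at most $(C/M)^M$, which is $o(1/N)$ for $M=\lceil2\log N/\log\log N\rceil$. The total variation between the laws of the two samples thus tends to zero.

If $v$ is the response axis, the two regression functions differ by at least $\kappa_M$ on a set of measure $2/3$. If $v$ is normal, take an interior point $z^*$ with $\mathsf T_M(z_1^*/a)=1$. The point $\psi_+(z^*)$ is at distance at least $\kappa_M$ from $\psi_-(T^+)$. Indeed, parameters farther than $\Lambda\kappa_M$ from $z^*$ give this distance within the affine plane. At nearer parameters $\mathsf T_M(z_1/a)\ge0$ for large $M$, which gives it in the direction $v$.

Since $\kappa_M=N^{-O(1/\log\log N)}$, the two-point argument proves (b).
\end{proof}

\end{document}
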